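\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[parfill]{parskip}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\bj}{\boldsymbol{j}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mH}{\mathbb{H}}
\newcommand{\SC}{\mathbf{S}_{\mathbb{C}}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
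\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\poly}{poly}

\title{On Degree-Uniform Approximation Algorithms for\\ Commutative Quaternion Polynomial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Jiang, Wang and Zhu recently gave a randomized algorithm for maximizing a commutative quaternion form of degree $d$ in $n$ variables over the sphere. For odd $d$, it attains the ratio $d^{-d}d!\,(\gamma\ln n/n)^{(d-2)/2}$ with about $n^{4.5\gamma(d-2)}$ trials. We improve the dependence of this theorem on the degree. For every $d\ge3$, odd or even, and every $\beta\in(0,1)$, we attain the ratio $\beta^{(d-2)/2}$ with $(1-\beta)^{-n}\poly(n,d)$ evaluations of the form. Thus the factor $d^{-d}d!$ disappears, and about $n^{\gamma}$ trials suffice in every degree. For large $d$, we prove that this number of evaluations is optimal up to a factor $\poly(n,d)$. We also derandomize the method. For a form with $N$ coefficients, the ratio $(1-N^{-\gamma/n})^{(d-2)/2}$ is attained in deterministic time $N^{O(1+\gamma)}$, with an exponent independent of $d$. When the degree grows, the resulting bounds also improve the known ones for real and complex forms.
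\end{abstract}

\section{Introduction}

The \textit{commutative quaternions} of Segre \cite{segre} form the real algebra
$$
\mH=\{\bq=q_0+q_1\bi+q_2\bj+q_3\bk:\ q_0,q_1,q_2,q_3\in\mR\},\qquad \bi^2=-1,\quad \bj^2=1,\quad \bi\bj=\bj\bi=\bk .
$$
They are used in signal and image processing \cite{pei}, where commutativity simplifies convolutions and transforms. It also allows polynomials and determinants to be defined in the usual way. This paper concerns \textit{polynomial optimization} over $\mH$, and in particular how its cost and accuracy depend on the degree.

Over the real sphere, He et al.\ \cite{hlz} approximated forms of fixed degree $d$ in $n$ variables with a ratio of order $n^{-(d-2)/2}$. Building on Khot and Naor \cite{kn}, So \cite{so} raised the order to $(\ln n/n)^{(d-2)/2}$. The same order was later reached by random sampling \cite{hjlz} and by sphere covering \cite{hhjl}, and complex models were treated by Jiang et al.\ \cite{jlz}. These methods relax the form to a multilinear function and search for $d-2$ separate vectors, so the search cost is raised to the power $d-2$. A second line of work uses powers of the form. Barvinok \cite{bar02} estimated the maximum by moments. Bhattiprolu et al.\ \cite{bgglt} obtained the ratio $2^{-O(d)}(k/n)^{(d-2)/2}$ for the maximum modulus in time $n^{O(k)}$, where $k\le n$ is a multiple of $2d$. For fixed degree, Jeronimo et al.\ \cite{jwx} recently gave a shorter proof of this trade-off, and Ghosh \cite{ghosh} studied its linear programming analogue. With time $n^{O(d)}$, which is polynomial in the size of the coefficient tensor, the better of the two lines gives a ratio of the form
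\begin{equation}\label{eq.old}
\left(\frac{O(d+\ln n)}{n}\right)^{\frac{d-2}{2}} .
\end{equation}

The commutative quaternion model was introduced by He, Jiang, Wang and Zhu \cite{source}. It reads
\begin{equation*}
\begin{aligned}
(P)\quad &\max\ \re\bH(\bx)\\
&\operatorname{s.t.}\quad \bx\in\mathbf S^n=\{\bx\in\mH^n:\|\bx\|=1\},
\end{aligned}
\end{equation*}
where $\bH$ is a homogeneous polynomial (a \textit{form}) of degree $d$. Their main result \cite[Theorem 5.1]{source} involves the number
$$
\tau(P)=d^{-d}d!\left(\frac{\gamma\ln n}{n}\right)^{\frac{d-2}{2}},\qquad 0<\gamma<\frac{n}{\ln n}.
$$
Their algorithm uses $n^{4.5\gamma(d-2)}$ random trials, up to logarithmic factors. It achieves the approximation ratio $\tau(P)$ for odd $d$, and a weaker guarantee for even $d$.

We strengthen this theorem in three ways. First, for both parities and any $\beta\in(0,1)$, we achieve the ratio $\beta^{(d-2)/2}$ with $O(n(1-\beta)^{-n})$ trials, a number that \textit{does not depend on $d$} (Theorem \ref{thm.main}). The algorithm only evaluates $\bH$ and never expands it. Second, we derandomize the algorithm at a polynomial cost whose exponent is an absolute constant. In deterministic time $n^{O(d)}$, it gives the ratio
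\begin{equation}\label{eq.new}
\left(\frac{\gamma\, d\ln n}{n}\right)^{\frac{d-2}{2}}
\end{equation}
for any fixed $\gamma$, as long as $\gamma d\ln n\le n/2$. This exceeds $\tau(P)$ by the factor $d^{(d-2)/2}d^d/d!$, and it replaces the sum in \eqref{eq.old} by a product. The same improvement holds for real forms (Corollary \ref{cor.real}). Third, we show that for large $d$, every algorithm that accesses $\bH$ by evaluation needs $(1-\beta)^{-n}/\poly(n,d)$ evaluations (Theorem \ref{thm.lower}). The gain in the ratio is in its dependence on the degree. For fixed $d$ and polynomial time, its order in $n$ remains $(\ln n/n)^{(d-2)/2}$.

The rest of the paper proceeds as follows. Section \ref{sec.pre} reduces $(P)$ to two complex problems and gives an example of high degree. Section \ref{sec.prob} proves a probability inequality that is uniform in the degree and states its deterministic counterpart. Section \ref{sec.relax} applies them to a relaxation with only two vector variables, and Section \ref{sec.main} derives the main theorem. The lower bound is in Section \ref{sec.lower}. Two longer proofs are placed in the appendices.

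\section{Preliminaries and the Motivating Example}\label{sec.pre}

In problem $(P)$ we assume $n\ge2$ and $d\ge3$, and we denote the optimal value by $v^*(P)$. A feasible $\bx$ has \textit{approximation ratio} $\tau$ if $\re\bH(\bx)\ge\tau\,v^*(P)$. Running times count operations on real numbers. Elementary functions and Gaussian samples have unit cost, and, as in \cite{source}, symmetric eigenvalue problems are regarded as solvable in polynomial time. Constants in $O(\cdot)$ are absolute unless indicated.

\subsection{Commutative Quaternion Operations}

For $\bq\in\mH$, let $\re\bq=q_0$ and $|\bq|^2=q_0^2+q_1^2+q_2^2+q_3^2$. For $\bx\in\mH^n$, let $\|\bx\|^2=\sum_a|\bx_a|^2$. We identify $\mC$ with $\mR+\mR\bi$ and put
$$
\bq^{\pm}=(q_0\pm q_2)+(q_1\pm q_3)i\in\mC .
$$
It is classical that $\bq\mapsto(\bq^+,\bq^-)$ is an algebra isomorphism from $\mH$ onto $\mC\times\mC$; see \cite{pei}. We apply it to vectors entrywise. Direct calculation gives
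\begin{equation}\label{eq.split}
\re\bq=\tfrac12(\re\bq^++\re\bq^-),\qquad \|\bx\|^2=\tfrac12(\|\bx^+\|^2+\|\bx^-\|^2).
\end{equation}

\subsection{Homogeneous Polynomials in the Quaternion and Complex Domains}

Write $N_j=\binom{n+j-1}{j}$. The form
$$
\bH(\bx)=\sum_{1\le i_1\le\dots\le i_d\le n}\ba_{i_1\cdots i_d}\,\bx_{i_1}\cdots\bx_{i_d}
$$
has $N=N_d\le n^d$ coefficients. Let $h_\pm$ be the complex forms with coefficients $\ba^\pm_{i_1\cdots i_d}$, so that $\bH(\bx)^\pm=h_\pm(\bx^\pm)$. One evaluation of $\bH$ at $z\in\mC^n$ gives both $h_+(z)$ and $h_-(z)$. Let $\SC^n$ be the unit sphere of $\mC^n$, and let $\|g\|_\infty$ be the maximum of $|g|$ on it. Complex forms never involve conjugated variables.

\begin{lemma}\label{le.split}
We have $v^*(P)=2^{d/2-1}\max\{\|h_+\|_\infty,\|h_-\|_\infty\}$. Given a sign $\sigma$ and $z\in\SC^n$, choose $\phi\in\mR$ with $h_\sigma(e^{i\phi}z)\ge0$, and define $\bx$ by $\bx^\sigma=\sqrt2e^{i\phi}z$ and $\bx^{-\sigma}=0$. Then $\bx\in\mathbf S^n$ and $\re\bH(\bx)=2^{d/2-1}|h_\sigma(z)|$.
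\end{lemma}
\begin{proof}
The second assertion follows from \eqref{eq.split} and homogeneity, and it gives the lower bound on $v^*(P)$. Any $\bx\in\mathbf S^n$ has $\|\bx^+\|^2+\|\bx^-\|^2=2$, and hence $\|\bx^+\|^d+\|\bx^-\|^d\le2^{d/2}$. The upper bound now follows from
$\re\bH(\bx)\le\frac12(\|h_+\|_\infty\|\bx^+\|^d+\|h_-\|_\infty\|\bx^-\|^d)$.
\end{proof}

We recall some standard facts about a uniform random vector $\xi$ on $\SC^n$ \cite[Section 1.4]{rudin}. Let $\langle z,w\rangle=\sum_a z_a\overline{w_a}$. For $0\le t\le1$ we have $\Prob\{|\xi_1|^2\ge t\}=(1-t)^{n-1}$. For every complex form $g$ of degree $j$ and every $z\in\mC^n$,
\begin{equation}\label{eq.kernel}
g(z)=N_j\,\E\big[g(\xi)\langle z,\xi\rangle^j\big],\qquad \E|\langle z,\xi\rangle|^{2j}=\frac{\|z\|^{2j}}{N_j}.
\end{equation}
By the Cauchy--Schwarz inequality, these identities imply
\begin{equation}\label{eq.supL2}
\|g\|_\infty^2\le N_j\,\E|g(\xi)|^2 .
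\end{equation}
Both \eqref{eq.kernel} and \eqref{eq.supL2} also hold in dimension one. We further need Banach's theorem on symmetric multilinear forms.

\begin{lemma}[\cite{banach}; see also \cite{fl}]\label{le.banach}
Let $T$ be a symmetric $d$-linear form on a finite-dimensional real or complex Hilbert space. Then $|T(z^1,\dots,z^d)|\le\max_{\|z\|=1}|T(z,\dots,z)|$ for all unit vectors $z^1,\dots,z^d$.
\end{lemma}

\subsection{A Motivating Example: Determinants of Matrix Pencils}

Given $\bA_1,\dots,\bA_n\in\mH^{d\times d}$, consider $(P)$ with
$$
\bH(\bx)=\det(\bx_1\bA_1+\dots+\bx_n\bA_n).
$$
Here the degree is the size of the matrices, so it cannot be treated as a constant. The input consists of $4nd^2$ real numbers, and one evaluation of $\bH$ amounts to two complex determinants. An algorithm that writes down the coefficient tensor, or that makes $n^{4.5\gamma(d-2)}$ trials, takes time exponential in $d$. Our randomized algorithm attains the ratio $(\gamma\ln n/n)^{(d-2)/2}$ on this example in time polynomial in both $n$ and $d$.

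\section{Probability Inequality for Forms of Arbitrary Degree}\label{sec.prob}

The sampling arguments in \cite{hjlz,source} apply a tail bound for a linear function once to each of $d-2$ vectors. We show that a complex form of any degree is large almost as often as a power of a linear function. The tool is the classical sub-mean value property of the logarithm of the modulus of a polynomial.

\begin{theorem}\label{thm.prob}
Let $g$ be a complex form of degree $m\ge1$ on $\mC^n$, let $\xi$ be uniform on $\SC^n$, and let $0<\alpha<1$. Then
$$
\Prob\left\{|g(\xi)|\ge\alpha^{m/2}\|g\|_\infty\right\}\ \ge\ \theta(n,\alpha):=\frac{(1-\alpha)^n}{(1+n\alpha)\ln(1/\alpha)} .
$$
\end{theorem}
\begin{proof}
The case $g=0$ is trivial. After scaling and a unitary change of variables, we may assume $\|g\|_\infty=|g(e_1)|=1$. Write $\xi=(\xi_1,\xi')$ and $b=|\xi_1|^2$. Let $\phi$ be uniform on $[0,2\pi]$ and independent of $\xi$. Then $(\xi_1,e^{i\phi}\xi')$ has the same law as $\xi$.

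Fix $\xi$ with $b>0$. The univariate polynomial $p(t)=g(\xi_1,t\xi')$ satisfies $|p(0)|=b^{m/2}$, and $|p|\le1$ on the unit circle. Hence $Y=-\frac2m\ln|p(e^{i\phi})|$ is nonnegative, and Jensen's formula gives $\E_\phi Y\le\ln(1/b)$. By Markov's inequality,
$$
\Prob_\phi\left\{|p(e^{i\phi})|\ge\alpha^{m/2}\right\}=\Prob_\phi\{Y\le\ln(1/\alpha)\}\ge\frac{\max\{0,\ln(b/\alpha)\}}{\ln(1/\alpha)} .
$$
It remains to average over $\xi$. The tail formula for $b$ and the Cauchy--Schwarz inequality yield
$$
\E\max\{0,\ln(b/\alpha)\}=\int_\alpha^1\frac{(1-t)^{n-1}}{t}\,dt
\ \ge\ \frac{\big(\int_\alpha^1(1-t)^{n-1}dt\big)^2}{\int_\alpha^1t(1-t)^{n-1}dt}.
$$
The last two integrals equal $(1-\alpha)^n/n$ and $(1-\alpha)^n(1+n\alpha)/(n(n+1))$, respectively. The quotient is therefore at least $(1-\alpha)^n/(1+n\alpha)$.
\end{proof}

For $g(z)=z_1^m$ the probability is exactly $(1-\alpha)^{n-1}$, so the exponential term cannot be improved. The random points can also be replaced by an explicit set that serves all forms at once. This is the content of the next proposition, which is proved in Appendix \ref{app.A}.

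\begin{proposition}\label{prop.norming}
Let $m\ge1$, $0<\alpha<1$ and $M=\binom{n+m}{m}$. In deterministic time $(M(1-\alpha)^{-n})^{O(1)}$, one can construct a finite set $W\subset\SC^n$ such that every complex form $g$ of degree $m$ satisfies
$$
\max_{w\in W}|g(w)|\ge\alpha^{m/2}\|g\|_\infty .
$$
\end{proposition}

\section{Approximation for a Two-Block Relaxation}\label{sec.relax}

Let $h$ be a complex form of degree $d$, and let $T$ be the symmetric $d$-linear form with $h(z)=T(z,\dots,z)$. In place of the full multilinear relaxation, we keep $d-2$ of the arguments equal:
\begin{equation*}
\begin{aligned}
(R)\quad&\max\ |T(w,\dots,w,y,y)|\\
&\operatorname{s.t.}\quad w,y\in\SC^n .
\end{aligned}
\end{equation*}
As in \cite{hlz,bgglt}, the last two arguments are handled by an eigenvalue computation.

\begin{lemma}\label{le.eig}
For fixed $w$, an optimal $y$ in $(R)$ can be found with $O(dn^2)$ evaluations of $h$ and $\poly(n,d)$ further operations.
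\end{lemma}
\begin{proof}
Write $T(w,\dots,w,y,y)=y^\top Ay$ with $A$ complex symmetric. The coefficient of $t^2$ in $h(w+ty)$ is $\binom d2y^\top Ay$, and it is determined by the values at the $(d+1)$st roots of unity. Taking $y=e_a$ and $y=e_a+e_b$ gives all entries of $A$. By rotating the phase of $y$, it suffices to maximize $\re(y^\top Ay)$. This is the real quadratic form in $(\re y,\im y)$ with matrix
$\left(\begin{smallmatrix}\re A&-\im A\\-\im A&-\re A\end{smallmatrix}\right)$, so a top eigenvector is optimal.
\end{proof}

\begin{algorithm}[ht]
\caption{Algorithm for $(R)$ with parameter $\alpha\in(0,1)$}\label{alg.1}
1. Choose a finite set $W\subset\SC^n$ in one of two ways:\\
\quad (i) \textit{randomized}: draw $\lceil\theta(n,\alpha)^{-1}\ln\frac1\epsilon\rceil$ independent uniform points;\\
\quad (ii) \textit{deterministic}: take the set of Proposition \ref{prop.norming} with $m=d-2$;\\
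2. For each $w\in W$ (one \textit{trial}), compute an optimal $y$ by Lemma \ref{le.eig};\\
3. Return the pair $(\hat w,\hat y)$ with the largest objective value.
\end{algorithm}

\begin{theorem}\label{thm.relax}
The output of Algorithm \ref{alg.1} satisfies
$$
|T(\hat w,\dots,\hat w,\hat y,\hat y)|\ge\alpha^{\frac{d-2}{2}}\|h\|_\infty .
$$
This holds with probability at least $1-\epsilon$ in the randomized version, and always in the deterministic version.
\end{theorem}
\begin{proof}
Let $z^*\in\SC^n$ maximize $|h|$, and put $g(w)=T(w,\dots,w,z^*,z^*)$. This is a form of degree $d-2$ with $\|g\|_\infty\ge|g(z^*)|=\|h\|_\infty$. Since $y=z^*$ is feasible in Step 2, it suffices that $W$ contain a point with $|g(w)|\ge\alpha^{(d-2)/2}\|g\|_\infty$. In the deterministic version, this is Proposition \ref{prop.norming}. In the randomized version, Theorem \ref{thm.prob} bounds the failure probability by $(1-\theta(n,\alpha))^{|W|}\le\epsilon$.
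\end{proof}

\section{Approximation for Homogeneous Polynomial Optimization in the Commutative Quaternion Domain}\label{sec.main}

We now return to $(P)$. The factor $d^{-d}d!$ in \cite{source} comes from a polarization identity. It is known that, by Banach's theorem, the multilinear relaxation of a symmetric problem loses nothing in value; see \cite{chlz} for an algorithmic use of this fact. A solution of $(R)$ spans at most a plane, so here a direct search recovers the value.

\begin{lemma}\label{le.plane}
Let $w,y\in\SC^n$ and $0<\eta<1$. With $O(d^2/\eta^2)$ evaluations of $h$, one can find $z\in\SC^n$ such that
$|h(z)|\ge(1-\eta)\,|T(w,\dots,w,y,y)|$.
\end{lemma}
\begin{proof}
Let $V$ be a two-dimensional complex subspace containing $w$ and $y$, with orthonormal basis $u_1,u_2$. Let $\mu$ be the maximum of $|h|$ on the unit sphere of $V$. Lemma \ref{le.banach}, applied on $V$, gives $|T(w,\dots,w,y,y)|\le\mu$. Changing one argument of $T$ at a time, it also gives
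\begin{equation}\label{eq.lip}
|h(z)-h(z')|\le d\mu\|z-z'\|\qquad\text{for unit vectors } z,z'\in V.
\end{equation}
Up to a phase, each unit vector of $V$ equals $u_1\cos a+u_2e^{ib}\sin a$ with $a\in[0,\pi/2]$ and $b\in[0,2\pi]$. A grid of mesh $\eta/d$ in $(a,b)$ thus contains a point within distance $\eta/d$ of a maximizer. By \eqref{eq.lip}, the best grid point has $|h(z)|\ge(1-\eta)\mu$.
\end{proof}

\begin{algorithm}[ht]
\caption{Algorithm for $(P)$ with parameter $\beta\in(0,1)$}\label{alg.2}
1. Set $\alpha=\beta+(1-\beta)/n$ and $\eta=(1-\beta)/(2n)$;\\
2. For each sign $\sigma$, run Algorithm \ref{alg.1} on $h_\sigma$ with parameter $\alpha$;\\
3. For each sign $\sigma$, apply Lemma \ref{le.plane} to the resulting pair and obtain $z_\sigma\in\SC^n$;\\
4. Select the sign with the larger $|h_\sigma(z_\sigma)|$, and return the vector $\bx$ built from $z_\sigma$ in Lemma \ref{le.split}.
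\end{algorithm}

Our main theorem follows by combining these steps.

\begin{theorem}\label{thm.main}
Let $n\ge2$, $d\ge3$, $0<\beta<1$ and $B=(1-\beta)^{-n}$. Algorithm \ref{alg.2} returns $\bx\in\mathbf S^n$ with
\begin{equation}\label{eq.main}
\re\bH(\bx)\ge\beta^{\frac{d-2}{2}}\,v^*(P)
\end{equation}
in the following sense.
\begin{enumerate}
\item[(1)] For $0<\epsilon\le1/2$, the randomized version achieves \eqref{eq.main} with probability at least $1-\epsilon$. It makes $O(nB\ln\frac1\epsilon)$ trials. In total, it uses $O((dn^3\ln\frac1\epsilon+d^2n^2)B)$ evaluations of $\bH$ and $B\poly(n,d)\ln\frac1\epsilon$ further operations.
\item[(2)] The deterministic version always achieves \eqref{eq.main}. Given the $N$ coefficients of $\bH$, it runs in time $(NB)^{O(1)}$, where the exponent is an absolute constant.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $m=d-2\ge1$. The choice of $\alpha$ and $\eta$ gives
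$$
\frac\beta\alpha=1-\frac{1-\beta}{n\alpha}\le1-2\eta\le(1-\eta)^2,
\qquad\text{so}\qquad
(1-\eta)\alpha^{m/2}\ge(1-\eta)^m\alpha^{m/2}\ge\beta^{m/2}.
$$
Let $\sigma$ be a sign for which $\|h_\sigma\|_\infty$ is largest. Whenever the conclusion of Theorem \ref{thm.relax} holds for $h_\sigma$, Lemma \ref{le.plane} gives
\begin{equation}\label{eq.complex}
|h_\sigma(z_\sigma)|\ge\beta^{m/2}\|h_\sigma\|_\infty .
\end{equation}
Lemma \ref{le.split} then yields \eqref{eq.main}.

For the cost, note that $(1-\alpha)^{-n}=(1-1/n)^{-n}B\le4B$. Step 3 uses $O(d^2n^2(1-\beta)^{-2})$ evaluations, which is $O(d^2n^2B)$. We bound Step 2 separately in the two versions.
\begin{enumerate}
\item[(1)] Since $\alpha\ge1/n$ and $\alpha\ln(1/\alpha)\le1/e$, we have $(1+n\alpha)\ln(1/\alpha)\le\ln n+n/e\le n$. Hence $\theta(n,\alpha)^{-1}\le4nB$, and Lemma \ref{le.eig} gives the stated bounds.
\item[(2)] Since $N\ge\max\{n,d+1\}$, one evaluation of $\bH$ costs $N^{O(1)}$. Moreover,
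$$
\binom{n+m}{m}\le\binom{n+d}{d}=\frac{n+d}{n}N\le N^2 .
$$
By Proposition \ref{prop.norming}, both the size of $W$ and the time to construct it are $(NB)^{O(1)}$.\qedhere
\end{enumerate}
\end{proof}

\begin{corollary}\label{cor.ratios}
Fix $\gamma>0$. For every $d\ge3$, problem $(P)$ admits the following approximation ratios:
\begin{enumerate}
\item[(1)] $(\gamma\ln n/n)^{(d-2)/2}$ with $O_\gamma(n^\gamma\ln^2n\,\ln\frac1\epsilon)$ random trials, if $\gamma\ln n<n$;
\item[(2)] $(\gamma d\ln n/n)^{(d-2)/2}$ in deterministic time $n^{O((1+\gamma)d)}$, if $\gamma d\ln n\le n/2$;
\item[(3)] $(1-N^{-\gamma/n})^{(d-2)/2}$ in deterministic time $N^{O(1+\gamma)}$, with no restriction on $n$ and $d$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $\beta=\gamma\ln n/n$, we have $B=(1+o(1))n^\gamma$ as $n\to\infty$, and $\theta(n,\alpha)^{-1}\le4B(2+\gamma\ln n)\ln n$. For $\beta=\gamma d\ln n/n\le1/2$, we have $B\le e^{2n\beta}=n^{2\gamma d}$. For $\beta=1-N^{-\gamma/n}$, we have $B=N^\gamma$.
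\end{proof}

\begin{remark}
Fix $d$ and $\gamma$, and let $n$ be large. With the $n^{4.5\gamma(d-2)}$ trials used in \cite{source}, up to logarithmic factors, part (1) gives a ratio larger than $\tau(P)$ by the factor $(4.5(d-2))^{(d-2)/2}d^d/d!$. By \cite[Proposition 3.1]{source}, the constant $4.5$ there can be lowered to any number above $2$, but the exponent stays proportional to $d-2$.
\end{remark}

\begin{remark}
For even $d$, the guarantee of \cite{source} is $\re\bH(\bx)-\underline v(P)\ge2\tau(P)v^*(P)$, where $\underline v(P)$ is the minimum over the unit ball. Since $\bH(e^{\bi\pi/d}\bx)=-\bH(\bx)$, we have $\underline v(P)=-v^*(P)$. As $2\tau(P)<1$, that inequality holds at every feasible point with nonnegative objective value. In contrast, \eqref{eq.main} is an approximation ratio for both parities.
\end{remark}

Inequality \eqref{eq.complex} is the same result for complex forms. It also carries over to real forms.

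\begin{corollary}\label{cor.real}
Let $f$ be a real form of degree $d\ge3$ on $\mR^n$, and let $1\le k\le n/64$. In deterministic time $2^{O(k)}N^{O(1)}$, one can find a real unit vector $x$ with
$$
|f(x)|\ge\left(\frac kn\right)^{\frac{d-2}{2}}\max_{x'\in\mR^n,\ \|x'\|=1}|f(x')| .
$$
\end{corollary}
\begin{proof}
Regard $f$ as a complex form and take $\beta=32k/n\le1/2$, so that $B\le e^{64k}$. As in \eqref{eq.complex}, we find $z\in\SC^n$ with $|f(z)|\ge\beta^{(d-2)/2}\|f\|_\infty$, and $\|f\|_\infty$ is at least the real maximum. Write $z=c_1u_1+c_2u_2$ with real orthonormal vectors $u_1,u_2$ and $c_1,c_2\in\mC$. Let $\mu$ be the maximum of $|f|$ on the real unit circle spanned by $u_1,u_2$. Multilinear expansion and the real case of Lemma \ref{le.banach} give $|f(z)|\le(|c_1|+|c_2|)^d\mu\le2^{d/2}\mu$. By the real version of \eqref{eq.lip}, one of $O(d)$ equally spaced points on this circle has $|f(x)|\ge\mu/2$. Finally, $2^{-(d+2)/2}\ge32^{-(d-2)/2}$ for $d\ge3$.
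\end{proof}

\begin{remark}
Theorem 1.1 of \cite{bgglt} needs time $n^{O(k)}$ for this ratio, up to a factor $2^{O(d)}$. In their Section 1.3, the authors anticipate that the methods of \cite{bgklls,so} should reduce the time to an exponential in $k$. Searching for $d-2$ vectors separately in that way costs $2^{O(dk)}$, whereas the exponent in Corollary \ref{cor.real} is free of $d$.
\end{remark}

\section{Optimality of the Number of Evaluations}\label{sec.lower}

To test the sharpness of Theorem \ref{thm.main}, we construct special instances on which no method can do much better. A \textit{$q$-evaluation algorithm} learns $\bH$ only through its exact values at $q$ or fewer adaptively chosen points of $\mH^n$. It may use randomness and unlimited computation, and it returns a point of $\mathbf S^n$. It \textit{has ratio $\tau$} if, for every form of degree $d$, its output has approximation ratio $\tau$ with probability at least $1/2$.

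Our instances are powers of a spiked Gaussian form of lower degree $j$. They give the following bound, whose proof is in Appendix \ref{app.B}.

\begin{proposition}\label{prop.lower}
Let $1\le j\le d$, and write $d=uj+t$ with integers $u\ge1$ and $0\le t<j$. If a $q$-evaluation algorithm has ratio $\tau\in(0,1]$, then
$$
\tau\le\left(\frac{8000\,nj(q+1)}{N_j}\right)^{u/2}(10n)^{t/2}.
$$
\end{proposition}

Optimizing over $j$ recovers the quantity $B$ of Theorem \ref{thm.main}.

\begin{theorem}\label{thm.lower}
Let $0<\beta<1$ and $L=n\beta/(1-\beta)$. Suppose that $L\ge2$ and $d\ge2L^2\ln(20n^2)$. Then every $q$-evaluation algorithm with ratio $\beta^{(d-2)/2}$ satisfies
$$
q+1\ge\frac{(1-\beta)^{-n}}{3\cdot10^5\,nL^2}.
$$
\end{theorem}
\begin{proof}
Put $B=(1-\beta)^{-n}$ and $a=\beta(1-1/L)=\beta-(1-\beta)/n$. Then $(1-a)^{-n}\ge B/e$. Also $a\ge\beta/2\ge1/(2n)$, because $\beta=L/(n+L)$.

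The numbers $N_ja^j(1-a)^n$, $j\ge0$, form a negative binomial distribution with mean $na/(1-a)\le L$. By Markov's inequality, the integers in $[0,2L]$ carry at least half of its mass, and there are at most $5L/2$ of them. Thus some $j\le2L$ satisfies
$$
N_ja^j\ge\frac{(1-a)^{-n}}{5L}\ge\frac{B}{5eL}.
$$
If $j=0$, then $B\le5eL$ and the assertion is trivial. Otherwise $1\le j\le2L\le d$. Suppose that the assertion fails. Then
$$
8000\,nj(q+1)<\frac{16000\,B}{3\cdot10^5L}<\frac{B}{5eL}\le N_ja^j .
$$
Since $t<j\le2L$, Proposition \ref{prop.lower} and the assumption on $d$ give
$$
\beta^{\frac{d-2}{2}}\le a^{uj/2}(10n)^{t/2}=a^{d/2}\left(\frac{10n}{a}\right)^{t/2}\le\beta^{d/2}e^{-d/(2L)}(20n^2)^{L}\le\beta^{d/2}.
$$
This contradicts $\beta<1$.
\end{proof}

\begin{remark}
Since $L^2\le d$, Theorems \ref{thm.main} and \ref{thm.lower} agree up to a factor $\poly(n,d)$ in this range. For example, fix $\gamma>0$, let $n$ be large, and let $d\ge5\gamma^2\ln^3n$. Then the ratio $(\gamma\ln n/n)^{(d-2)/2}$ requires $n^{\gamma-1-o(1)}$ evaluations. Hence no algorithm with $\poly(n,d)$ evaluations can replace $\gamma$ by an unbounded function of $n$ in all degrees. The lower bound does not apply to algorithms that inspect the coefficients of $\bH$ or a formula for it.
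\end{remark}

\section{Conclusions}

We have studied sphere-constrained polynomial optimization over the commutative quaternions with the degree as part of the input. A probability inequality for complex forms lets one random vector replace $d-2$ independent ones, and a search in a plane removes the polarization loss. The resulting algorithm has ratio $\beta^{(d-2)/2}$ for both parities, and it can be derandomized with an exponent independent of $d$. For large degrees, its number of evaluations is optimal up to polynomial factors.

\appendix

\section{Proof of Proposition \ref{prop.norming}}\label{app.A}

We first reduce the dimension with an explicit family of subspaces, and then discretize each subspace. Both steps use cubature formulas. We build these one coordinate at a time, following the idea of Koller and Megiddo \cite{km} for small sample spaces.

\begin{lemma}\label{le.cub}
Let $\zeta=(\zeta_b)_b$ consist of independent uniform vectors on complex unit spheres of total dimension $r$, and let $k\ge1$. In time $\binom{r+k}{k}^{O(1)}$, one can compute a finitely supported distribution on the same product of spheres that preserves the expectation of every polynomial of degree at most $2k$ in $\zeta,\bar\zeta$.
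\end{lemma}
\begin{proof}
We enlarge the spheres one coordinate at a time, keeping a finite distribution with the correct moments up to degree $2k$. A uniform vector on $\SC^\ell$ has the law of $(\sqrt{1-X}\,\zeta',\sqrt X\,\omega)$. Here $\zeta'$ is uniform on $\SC^{\ell-1}$, $X$ has the Beta$(1,\ell-1)$ law, $\omega$ is uniform on the unit circle, and the three are independent. For the first coordinate of a sphere, only $\omega$ is present.

Replace $\zeta'$ and the earlier spheres by the finite distribution already built. Replace $\omega$ by a uniform $(2k+1)$st root of unity. Replace $X$ by its Gauss quadrature with $k+1$ nodes, which has positive weights and comes from a symmetric eigenvalue problem. The expectation of a monomial of degree at most $2k$ is a product of three factors. The factors belonging to the old variables and to $\omega$ are unchanged. If both are nonzero, then phase invariance forces each coordinate to occur as often as its conjugate. The third factor is then the expectation of a polynomial in $X$ of degree at most $k$, so it is unchanged too.

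After each step, reduce the support to at most $D=\binom{2r+2k}{2k}$ points by Carath\'eodory's procedure. That is, while there are more than $D$ points, find a linear dependence among their real moment vectors, and move the weights along it until one weight vanishes. The total time is polynomial in $D$, and $D\le(r+k+1)^2\binom{r+k}{k}^2$.
\end{proof}

The next lemma is a discrete form of Barvinok's moment estimate \cite{bar02}.

\begin{lemma}\label{le.moment}
Let $k=um$ with positive integers $u,m$. In time $\binom{r+k}{k}^{O(1)}$, one can compute $Z\subset\SC^r$ such that every form $g$ of degree $m$ on $\mC^r$ satisfies
$\max_{Z}|g|\ge\binom{r+k}{k}^{-m/(2k)}\|g\|_\infty$.
\end{lemma}
\begin{proof}
Let $Z$ be the support given by Lemma \ref{le.cub} for the single sphere $\SC^r$. Applying \eqref{eq.supL2} to $g^u$, we get $\|g\|_\infty^{2u}\le\binom{r+k}{k}\E|g(\zeta)|^{2u}\le\binom{r+k}{k}\max_Z|g|^{2u}$.
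\end{proof}

The main step is the dimension reduction. Barvinok \cite{bar07} used random subspaces for a special class of forms, and coordinate blocks are familiar from sphere coverings \cite{bgklls,hhjl}. Here we need an explicit family that works for all forms, with constants independent of the degree.

\begin{lemma}\label{le.sub}
Let $m\le s\le n$ be positive integers and $M=\binom{n+m}{m}$. In time $M^{O(1)}$, one can compute orthonormal bases for a family $\mathcal V$ of subspaces of $\mC^n$, each of dimension at most $3s$, such that every form $g$ of degree $m$ satisfies
$$
\max_{V\in\mathcal V}\|g|_V\|_\infty\ge\left(\frac{s}{38n}\right)^{m/2}\|g\|_\infty .
$$
\end{lemma}
\begin{proof}
\textit{The family.} Put $\ell=\lceil n/s\rceil\le2n/s$, and split $\{1,\dots,n\}$ into at most $s$ intervals of length at most $\ell$. Consider each set $J\subseteq\{1,\dots,n\}$ with $|J|\le m$; there are at most $M$ of them. Deleting $J$ cuts the intervals into at most $s+m$ nonempty intervals, which we call blocks. Let $\ell_b\le\ell$ be the length of block $b$. Apply Lemma \ref{le.cub} with $k=m$ to the unit spheres of the blocks. For each support point $\zeta$, put into $\mathcal V$ the span of the orthonormal vectors $e_a$ ($a\in J$) and $\zeta_b$ (all $b$). If there are no blocks, take the span of the $e_a$ alone. The dimension is at most $s+2m\le3s$.

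\textit{The choice of $J$.} Let $z\in\SC^n$ maximize $|g|$, and let $S_a=|z_1|^2+\dots+|z_a|^2$ with $S_0=0$. Take
$$
J=\{a:\lfloor mS_a\rfloor>\lfloor mS_{a-1}\rfloor\}.
$$
Then $|J|\le m$. Each block is an interval that avoids $J$, so the restriction $z_{[b]}$ of $z$ to block $b$ satisfies $\|z_{[b]}\|^2\le1/m$.

\textit{An unbiased estimator.} For each block, put $c_{b,j}=\binom{\ell_b+j-1}{j}\ell_b^{-j}\in(0,1]$. The function
$$
\frac1{2\pi}\Big(1+2\sum_{j\ge1}c_{b,j}3^{-j}\cos j\phi\Big)
$$
is a probability density on $[0,2\pi]$, since $2\sum_{j\ge1}3^{-j}=1$. Draw $\phi_b$ from it and set $\rho_b=3e^{i\phi_b}$, so that $\E\rho_b^j=c_{b,j}$ for all $j\ge0$. For now, let the $\zeta_b$ be uniform on their spheres, with all these variables independent. Define
$$
y=\sum_{a\in J}z_ae_a+\sum_b\ell_b\,\rho_b\,\langle z_{[b]},\zeta_b\rangle\,\zeta_b .
$$
If $p$ is a monomial of degree $j$ in the variables of block $b$, then \eqref{eq.kernel} in dimension $\ell_b$ gives
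$$
\E\,p(y_{[b]})=\ell_b^jc_{b,j}\,\E\big[p(\zeta_b)\langle z_{[b]},\zeta_b\rangle^j\big]=p(z_{[b]}).
$$
By independence of the blocks and linearity,
\begin{equation}\label{eq.unbiased}
\E\,g(y)=g(z).
\end{equation}

\textit{Its length.} Let $U_b=\ell_b|\langle z_{[b]},\zeta_b\rangle|^2$ and $U=\sum_bU_b$, so that $\|y\|^2\le1+9\ell U$. By \eqref{eq.kernel}, we have $\E U_b^j\le j!\,\|z_{[b]}\|^{2j}$. Since $m\|z_{[b]}\|^2\le1$,
$$
\E\,e^{mU_b/2}\le\big(1-m\|z_{[b]}\|^2/2\big)^{-1}\le e^{m\|z_{[b]}\|^2}.
$$
Multiplying over the blocks gives $\E e^{mU/2}\le e^m$. As $(U/2)^m\le e^{mU/2-m}$, we obtain $\E U^m\le2^m$. Minkowski's inequality then yields
\begin{equation}\label{eq.length}
\E(1+9\ell U)^m\le(1+18\ell)^m\le(38n/s)^m .
\end{equation}

\textit{Conclusion.} After averaging over the $\rho_b$, the left sides of \eqref{eq.unbiased} and \eqref{eq.length} are expectations of polynomials of degree at most $2m$ in $\zeta,\bar\zeta$. Both relations therefore remain valid when $\zeta$ follows the finite distribution of Lemma \ref{le.cub}. In that case $y$ always lies in a member of $\mathcal V$, and so
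$$
\|g\|_\infty=|\E\,g(y)|\le\max_{V\in\mathcal V}\|g|_V\|_\infty\;\E\|y\|^m\le\max_{V\in\mathcal V}\|g|_V\|_\infty\left(\frac{38n}{s}\right)^{m/2}.
$$
This proves the lemma.
\end{proof}

\textbf{Proof of Proposition \ref{prop.norming}:}
Put $\Lambda=M(1-\alpha)^{-n}$, and note that $\Lambda\ge2^{\min\{m,n\}}e^{\alpha n}$. We distinguish two cases.
\begin{enumerate}
\item[(1)] Suppose that $m\le n$ and $\alpha\le1/608$. Apply Lemma \ref{le.sub} with $s=\max\{m,\lceil608\alpha n\rceil\}\le n$. In each $V\in\mathcal V$, apply Lemma \ref{le.moment} with $k=m\lceil s/m\rceil\in[s,2s]$, and let $W$ be the union of the resulting sets. Since $r=\dim V\le3s\le3k$, we have $\binom{r+k}{k}\le16^k$. Therefore
$$
\max_W|g|\ge16^{-m/2}\left(\frac{s}{38n}\right)^{m/2}\|g\|_\infty\ge\alpha^{m/2}\|g\|_\infty .
$$
The time is $M^{O(1)}2^{O(s)}=\Lambda^{O(1)}$.
\item[(2)] Otherwise, $2^n\le\Lambda^{608}$. Let $k_0=\lceil4n/(1-\alpha)^2\rceil$, and let $W$ be the set of Lemma \ref{le.moment} with $r=n$ and $k=m\lceil k_0/m\rceil\in[k_0,k_0+m]$. We have
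$$
\binom{n+k}{k}=\sum_{a\ge0}\binom na\binom ka\le\sum_{a\ge0}\frac{(nk)^a}{(a!)^2}\le e^{2\sqrt{nk}} .
$$
Hence $\binom{n+k}{k}^{-1/k}\ge e^{-(1-\alpha)}\ge\alpha$, which gives the required inequality. The time is $\Lambda^{O(1)}$ because
$$
\binom{n+k}{k}=\prod_{a=1}^n\Big(1+\frac ka\Big)\le M\binom{n+k_0}{n}\le M(6e)^n(1-\alpha)^{-2n}.
$$
\end{enumerate}
This completes the proof. \qed

\section{Proof of Proposition \ref{prop.lower}}\label{app.B}

We use a complex version of the spiked tensor model of \cite{mr}, together with the relative entropy argument that is standard in adaptive sensing \cite{acd}. Put
$$
Q=q+1,\qquad R^2=40nj,\qquad \lambda^2=\frac{N_j}{50Q}.
$$
The asserted bound reads $\tau\le(2R/\lambda)^u(10n)^{t/2}$. It is trivial if $\lambda<2R$, so assume $\lambda\ge2R$. In particular, $Q\le N_j$.

\textit{The instances.} Give the complex forms of degree $j$ the inner product $(f,g)=N_j\E[f(\xi)\overline{g(\xi)}]$. By \eqref{eq.kernel}, we have $f(w)=(f,K_w)$, where $K_w(z)=\langle z,w\rangle^j$. Let $G$ have independent standard complex Gaussian coordinates in an orthonormal basis. For each unit $w$, the value $G(w)$ is a standard complex Gaussian, so $\E|G(w)|^{2n}=n!$. Applying \eqref{eq.supL2} to $G^n$ gives
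$$
\E\|G\|_\infty^{2n}\le N_{nj}\,n!\le(n+nj)^n .
$$
Thus $\E\|G\|_\infty^2\le2nj$, and
\begin{equation}\label{eq.noise}
\Prob\{\|G\|_\infty>R\}\le1/20 .
\end{equation}
For a form $F$ of degree $j$, define $\bH$ by $h_+(z)=F(z)^uz_1^t$ and $h_-=0$. In the \textit{null} model, $F=G$. In the \textit{planted} model, $F=G+\lambda K_v$, where $v$ is uniform on $\SC^n$ and independent of $G$.

\textit{The two models are hard to distinguish.} The value $\bH(\bx)$ is determined by $\bx$ and $F(\bx^+)=(F,K_{\bx^+})$. Let $\hat\bx$ be the output of the algorithm and put $\hat z=\hat\bx^+/\sqrt2$, so that $\|\hat z\|\le1$. We add one final measurement, $F(\hat z)$. By Gram--Schmidt orthogonalization, all these values can be computed from $Q$ measurements $(F,g_1),\dots,(F,g_Q)$ with orthonormal $g_a$. Each $g_a$ depends only on the earlier measurements and on the random seed of the algorithm. Redundant or unused measurements are replaced by new orthogonal directions, which exist because $Q\le N_j$.

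Let $\mathsf P_0$ be the joint law of the seed and the measurements in the null model, and let $\mathsf P_v$ be this law in the planted model with $v$ fixed. Given the past, $(F,g_a)$ is a complex Gaussian of variance one. Its mean is $0$ under $\mathsf P_0$ and $\lambda\overline{g_a(v)}$ under $\mathsf P_v$. The chain rule for relative entropy gives
$$
D(\mathsf P_0\,\|\,\mathsf P_v)=\lambda^2\sum_{a=1}^Q\E_{\mathsf P_0}|g_a(v)|^2 .
$$
The law $\mathsf P_0$ does not depend on $v$, and $\E_v|g(v)|^2=1/N_j$ whenever $(g,g)=1$. So the average of this divergence over $v$ is $\lambda^2Q/N_j=1/50$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/10$.

\textit{The output is poor.} In the null model, $|F(\hat z)|\le\|G\|_\infty$. By \eqref{eq.noise} and the preceding paragraph, the event $|F(\hat z)|>R$ has probability at most $3/20$ in the planted model. In addition,
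$$
\Prob\Big\{|v_1|^2<\frac1{10n}\Big\}=1-\Big(1-\frac1{10n}\Big)^{n-1}\le\frac1{10}.
$$
Hence, with probability at least $7/10$ in the planted model, we have simultaneously
$$
|F(\hat z)|\le R,\qquad \|G\|_\infty\le R,\qquad |v_1|^2\ge\frac1{10n}.
$$
On this event $|F(v)|\ge\lambda-R\ge\lambda/2$. Then \eqref{eq.split} and Lemma \ref{le.split} give
$$
\re\bH(\hat\bx)\le2^{d/2-1}R^u,\qquad v^*(P)\ge2^{d/2-1}|h_+(v)|\ge2^{d/2-1}(\lambda/2)^u(10n)^{-t/2}.
$$
The algorithm achieves $\re\bH(\hat\bx)\ge\tau v^*(P)$ with probability at least $1/2$, so the two events intersect. It follows that $\tau\le(2R/\lambda)^u(10n)^{t/2}$. \qed

\end{document}
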